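# The complexity of probabilistic logic on undirected graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines the complexity of propositional probabilistic logic when independence is expressed by the global Markov condition of an undirected graph and zero probabilities are allowed. Call a clause or a probabilistic assessment *local* if its variables form a clique. When all of them are local, satisfiability is NP-complete. We show that a single non-local clause with two literals makes it EXP-complete, even if every assessment just bounds the probability of one variable. With non-local assessments it is complete for nondeterministic exponential time over the reals. All three lower bounds hold on planar graphs of maximum degree three.

*Keywords:* Probabilistic logic; Markov random fields; Zero probabilities; Existential theory of the reals

## 1. Introduction

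Probabilistic logic combines logical formulas with bounds on probabilities. Andersen and Hooker [1], and later Cozman, de Campos and Ferreira da Rocha [9], added independence relations through a directed acyclic graph. The latter authors call the result a *PPL network*. Their main theorem places satisfiability in NP for bounded treewidth and in $\mathrm{NP}^{\mathrm{PP}}$ in general, and they conclude that purely logical constraints add nothing to the complexity.

They also consider undirected graphs and chain graphs, and reject both because the Markov condition yields no factorization in the presence of logical constraints [9, Section 6 and footnote 1]. The same difficulty has since reappeared in logical credal networks [8]. The loss of a factorization rules out one algorithm, but it leaves open whether another could reach the same bounds.

We answer this question for the global Markov condition. The answer depends on which statements may involve non-adjacent variables.

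| Non-local statements allowed | Satisfiability | Hard already with |
|---|---|---|
| none | NP-complete | no assessments |
| clauses | EXP-complete | one non-local clause $\neg A\vee\neg B$, and assessments $\alpha\le P(X)\le\beta$ |
| clauses and assessments | succ-$\exists\mathbb R$-complete | local clauses, and assessments $P(\phi\mid\psi)=1/2$ on at most six variables |

The class succ-$\exists\mathbb R$ is nondeterministic exponential time on a real RAM. It lies between NEXP and EXPSPACE and strictly contains $\exists\mathbb R$ [3,20]. The upper bounds hold for all graphs, and the lower bounds hold for planar graphs of maximum degree three (and unbounded treewidth).

The first row follows from classical ideas; the other two are our contribution. Neither of those two problems has a polynomial-time algorithm, unconditionally, and neither is in $\mathrm{NP}^{\mathrm{PP}}$ unless PSPACE = EXP. The lower bounds also apply to chain graphs, which include undirected graphs.

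Section 2 defines the networks and discusses related work. Section 3 shows how a small planar graph can enforce exponentially many prescribed quadratic equations. Sections 4 and 5 apply this construction to non-local assessments and to a non-local clause. All proofs are in Appendix A.

## 2. Undirected PPL networks

### 2.1. Locality and swaps

Let $\mathcal G$ be an undirected graph whose nodes are binary variables. A distribution over truth assignments is *Markov* if any two sets of variables are independent given any set that separates them in $\mathcal G$.

**Definition 1.** An *undirected PPL network* is a triple $(\mathcal G,\mathcal L,\mathcal A)$. Here $\mathcal L$ is a list of clauses, and $\mathcal A$ is a list of assessments
$$\alpha P(\psi)\le P(\phi\wedge\psi)\le\beta P(\psi), \tag{1}$$
with $\phi,\psi$ in conjunctive normal form and $\alpha,\beta$ rational. A *model* is a Markov distribution that satisfies $\mathcal A$ and gives each clause of $\mathcal L$ probability one. The network is *satisfiable* if it has a model. A clause or assessment is *local* if its variables are pairwise adjacent.

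As in [9], a statement about $P(\phi\mid\psi)$ abbreviates Expression (1).

For truth assignments $x,y$, let $D(x,y)$ be the subgraph induced by the variables on which they differ. Let $K$ be a union of connected components of $D(x,y)$. Exchanging the values of $x$ and $y$ on $K$ turns $x$ into $x'$ and $y$ into $y'$. We call $(x',y')$ a *swap* of $(x,y)$. Note that $(x,y)$ is then a swap of $(x',y')$. The following description is standard [11].

**Lemma 2.** *A distribution is Markov if and only if $P(x)P(y)=P(x')P(y')$ for every swap.*

A set of assignments is *closed* if it contains $x'$ and $y'$ whenever it contains $x$ and $y$. The support of a Markov distribution is closed. On any clique, $x',y'$ have the same two restrictions as $x,y$, because a clique meets at most one component of $D(x,y)$. Hence local clauses define closed sets.

**Example 3.** We adapt [9, Example 3]. Take the path FlyingBird – Bird – Penguin, where each end implies Bird and has positive probability. Swapping a flying bird with a penguin produces a flying penguin. So the non-local clause ¬FlyingBird ∨ ¬Penguin makes the network unsatisfiable. Here one swap reveals the conflict; Section 5 shows that detecting such conflicts is EXP-complete.

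**Example 4** (Moussouris [19])**.** On a four-cycle, take the assignments 0000, 1000, 1100, 1110, 1111, 0111, 0011, 0001. Any two differ on a connected set, so every distribution on them is Markov. A distribution with exactly this support cannot factorize over the edges, since each edge takes all four pairs of values.

**Lemma 5.** *If $T$ is closed and $Q$ is a distribution on $T$, then some Markov distribution on $T$ has the same clique marginals as $Q$.*

**Theorem 6.** *Satisfiability is NP-complete for networks whose clauses and assessments are all local. Hardness holds on planar graphs of maximum degree three, with no assessments.*

### 2.2. Brief comments on related work

Probabilistic satisfiability without independence is NP-complete [12]. Polynomial constraints on probabilities make it $\exists\mathbb R$-complete [18], and polynomials together with a summation operator make it succ-$\exists\mathbb R$-complete [20]. The closest complexity results are those of Bläser et al. [4], who prescribe a directed graph and obtain $\exists\mathbb R$-hardness for linear constraints, and of Makowski [16], who proves co-NEXP-hardness of implication among arbitrary independence statements on binary variables. Our networks have only linear assessments, and their independence relations all come from one graph.

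For comparison, suppose that the graph is directed and acyclic with bounded in-degree, or that it is undirected with bounded degree and models are required to factorize. Satisfiability is then an existential sentence with exponential sums and polynomially many real unknowns, so it is in PSPACE [3].

Markov distributions that do not factorize are studied in [5,10,11,19]. Chandgotia and Meyerovitch [5] work with closed supports and single-site "pivots", and construct fields on the infinite lattice with infinitely many free parameters. Our arguments use their viewpoint, and our task is to impose prescribed equations on such parameters in a finite graph.

Lemma 5 is the classical maximum entropy argument; compare [10,14]. Computing a closure is an instance of the database chase [15], which is EXP-complete for general full dependencies [7]. We also borrow the familiar intersecting row-and-column paths of a grid, and the pattern of computing and then erasing from reversible computation [2].

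## 3. Small graphs for large systems of equations

### 3.1. Cell systems

It is convenient to use nodes with many states that reveal only part of their state to each neighbor.

**Definition 7.** A *cell system* is a simple plane graph, whose nodes are called *cells*, with the following explicit data. Each cell has finitely many *states*. Each state *shows* a label on each incident edge. Each edge has a list of *allowed* pairs of labels. A *configuration* is a choice of states that puts an allowed pair on every edge.

For configurations $x,y$, an edge is *active* if **both** of its labels differ between $x$ and $y$. Let $D(x,y)$ be the graph formed by the cells whose states differ and by the active edges. Swaps and closed sets are defined as before. On an edge leaving $K$, one of the two labels is common to $x$ and $y$, so a swap again produces configurations.

**Lemma 8.** *From a cell system one can build in polynomial time a planar graph of maximum degree three and a list of local clauses such that:*

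1. *configurations correspond bijectively to satisfying assignments, and the swaps of two configurations correspond exactly to the swaps of their assignments;*
2. *there are variables $[c=\sigma]$, $[c\text{ shows }\lambda\text{ to }d]$ and $[cd=(\lambda,\mu)]$ indicating each state, each label and each pair of labels on an edge.*

We identify configurations with their assignments. A distribution on configurations is Markov exactly when it satisfies the identity of Lemma 2 for swaps of configurations, since both sides vanish for all other swaps.

### 3.2. The array of a rule system

A *rule system* is a Boolean circuit $f:\{0,1\}^k\times\{0,1\}^2\to\{0,1\}^\ell$, with $k,\ell\ge6$. The strings in $\{0,1\}^\ell$ are *items*, and each item $p$ has an unknown $z_p\ge0$. Each $r\in\{0,1\}^k$ names the *rule*
$$z_{f(r,0,0)}\,z_{f(r,1,1)}=z_{f(r,0,1)}\,z_{f(r,1,0)}. \tag{2}$$
Any list of such equations that is generated by a circuit can be padded with trivial ones to take this form.

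Write $f$ as a sequence of bits $g_1,\dots,g_N$. The first $k+2$ are the input $(r,a,b)$, and for these we set $S_j=\emptyset$. Each later $g_j$ is the NOR of the bits indexed by a set $S_j\subseteq\{1,\dots,j-1\}$. The last $\ell$ bits are the output. We arrange that $N-\ell\ge k+2$ and that no $S_j$ contains the index of an output.

The *array* of $f$ has cells $(i,j)$ for $1\le i\le j\le N$. Its graph $\Gamma$ has *arcs* from $(i,j)$ rightwards to $(i,j+1)$ and downwards to $(i+1,j)$, where these cells exist. One further edge, drawn in the outer face, joins $s=(1,1)$ to $t=(N,N)$. The graph is planar and triangle-free, with maximum degree four. Every cell lies on a path of arcs from $s$ to $t$. The *input block* and *output block* are
$$I=\{(i,j): i\le k,\ j\le k+2\},\qquad O=\{(i,j): i>N-\ell\}.$$

The states and labels are as follows.

- Cell $(i,j)$ has *live* states $\rho\kappa\in\{0,1\}^2$. We require $\rho=\kappa$ if $i=j$, and $\kappa=1$ if $i=1$ and $j>k+2$.
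- A live state shows $\rho$ to the left and right, and $\kappa$ upwards. Downwards it shows $\kappa\wedge\neg\rho$ if $i\in S_j$, and $\kappa$ otherwise. On the edge $st$ it shows the label *live*.
- Cells outside $I$ also have the state *blank*, and cells outside $O$ also have the state *erased*. These states show their own names on all edges.

On an arc, the allowed pairs (tail, head) are
$$(\text{erased},\text{erased}),\quad(\text{erased},v),\quad(v,v),\quad(v,\text{blank}),\quad(\text{blank},\text{blank}),$$
for $v\in\{0,1\}$. On $st$, every pair except (erased, blank) is allowed.

Thus column $j$ computes $g_j$, and row $j$ carries it to the right. Blank cells propagate forwards to $t$, and erased cells propagate backwards to $s$, so no configuration contains both. Call a configuration *early* if it has no erased cell and *late* if it has no blank cell.

In an early configuration, the bits $\kappa$ of the first $k+2$ cells of row 1 give an input $(r,a,b)$. By induction along the arcs, all live cells agree with the evaluation of $f$ on this input. We can *complete* the configuration by filling its blank cells from that evaluation. Its *item* is $f(r,a,b)$.

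In a late configuration, the diagonal of $O$ carries a string of $\ell$ bits, and this string is its *item*. The two definitions agree when all cells are live.

Each item has exactly one *final* configuration, in which all cells outside $O$ are erased. A configuration is final exactly when cell $(N-\ell,N)$ is erased. A *pivot* is a step between two configurations that differ in one cell.

**Lemma 9.** *The array has the following properties.*

1. *Configurations that differ in at most five cells have the same item.*
2. *Every configuration is joined by pivots to the final configuration of its item.*
3. *For each rule there is a swap in which $x,y$ have the items on one side of the rule and $x',y'$ have the items on the other side.*
4. *Every swap either preserves the unordered pair of items or takes one side of a rule to the other.*

## 4. Non-local assessments

Take a cell $c$ of the array, a choice $\pi$ of the labels that its neighbors show to it, and two distinct states $\sigma,\tau$ of $c$ that are compatible with $\pi$. For each such choice, impose
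$$P\big([c=\sigma]\ \big|\ \pi\wedge([c=\sigma]\vee[c=\tau])\big)=1/2. \tag{3}$$
There are $O(N^2)$ of these assessments, each on at most six variables.

**Lemma 10.** *The models of the array with assessments (3) are exactly the distributions of the form $P(x)=z_{\mathrm{item}(x)}$, where $z\ge0$ satisfies all rules (2).*

The rules supply multiplication. One more assessment, which sets a sum of squares to zero, will supply addition. We start from the following normal form, obtained by the scaling argument of [3].

**Lemma 11.** *It is succ-$\exists\mathbb R$-hard to decide, given a circuit that lists equations of the forms $w_iw_j=w_hw_m$ and $w_i+w_j=w_h$, whether they have a nonnegative solution $w\ne0$.*

**Theorem 12.** *Satisfiability of undirected PPL networks is succ-$\exists\mathbb R$-complete. Hardness holds when the graph is planar of maximum degree three, all clauses are local, and each assessment has the form $P(\phi\mid\psi)=1/2$ and involves at most six variables.*

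Independence is introduced in [9] to reduce inferential vacuity. In undirected networks it is hard even to tell a precise inference from a vacuous one.

**Corollary 13.** *The following hold for networks of the restricted form in Theorem 12.*

1. *Given a satisfiable network and a variable $X$ such that the set of possible values of $P(X)$ is either $\{1\}$ or $[0,1]$, it is succ-$\exists\mathbb R$-hard to decide whether it is $[0,1]$.*
2. *For each $n$ there is a network of size polynomial in $n$ with exactly one model, in which some truth assignment has positive probability below $2^{-2^{2^n}}$.*

## 5. One non-local clause

Assessments (3) guarantee that every pivot stays within the support, but they are not local. We now obtain this guarantee from bounds on single variables. The idea is to add *test* configurations in which nearly all of the array is switched off. The bounds force isolated cells and edges to occur in tests, and swaps assemble these into whole neighborhoods.

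Call the existing states of the array *ordinary*. Let $N[c]$ consist of $c$ and its neighbors in $\Gamma$. Put a *face cell* in each face of $\Gamma$, joined to each array cell on the boundary of that face. The *extended array* has the following new states and labels.

- An array cell $d$ gains the state *absent*, and a state $\langle c\rangle$ for each array cell $c$ with $d\notin N[c]$. These states show $*$ on the edges of $\Gamma$, and every pair containing $*$ is allowed.
- Towards face cells, ordinary states show *on*, the absent state shows *off*, and $\langle c\rangle$ shows $c$.
- A face cell has a state $0$, which shows $0$. For each array cell $c$ it also has a state $c$, which shows *free* to cells in $N[c]$ and $c$ to all others.
- Between a face cell and an array cell, the allowed pairs are $(0,\text{on})$, $(\text{free},\text{on})$, $(\text{free},\text{off})$ and the pairs $(c,c)$.

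A configuration is *normal* if all face cells are in state $0$. Normal configurations and their swaps are just those of the original array. A configuration is a *test at $c$* if all face cells are in state $c$, all array cells outside $N[c]$ are in state $\langle c\rangle$, and each cell of $N[c]$ is ordinary or absent.

A set $Z$ of items is *stable* if, for each rule, it contains both items of one side exactly when it contains both items of the other.

**Lemma 14.** *Every configuration of the extended array is normal or a test. If $Z$ is stable, then the set $T_Z$ of all tests and all normal configurations with item in $Z$ is closed.*

Fix a face cell $F$, and impose
$$\varepsilon\le P([F=c])\le1, \tag{4}$$
$$\varepsilon^2\le P([c=\sigma])\le2\varepsilon^2, \tag{5}$$
$$\varepsilon^3\le P([cd=(\lambda,\mu)])\le2\varepsilon^3, \tag{6}$$
$$P([F=0])=\varepsilon^4. \tag{7}$$
Here $c$ ranges over array cells and $\sigma$ over their ordinary states. In (6), $cd$ ranges over the edges of $\Gamma$, and $(\lambda,\mu)$ over the allowed pairs that ordinary states of $c$ and $d$ can show. We take $\varepsilon=1/(4M)$, where $M$ is the total number of these assessments.

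**Lemma 15.** *Consider the extended array with assessments (4)–(7).*

1. *For every nonempty stable set $Z$, there is a model with support contained in $T_Z$.*
2. *In every model, the normal configurations of positive probability are exactly those whose item lies in some nonempty stable set.*

The assessments do not control which stable set occurs. We therefore choose rules for which every nonempty stable set contains the same computation.

**Lemma 16.** *For every language in EXP there is a polynomial-time map from strings to rule systems with the following properties. The rule system has a least nonempty stable set $Z_0$, and the string belongs to the language exactly when some item of $Z_0$ ends in $1$.*

Now take $A=[F=0]$ and $B=[t=11]$. Then $A\wedge B$ says that the configuration is normal and late, with an item ending in $1$.

**Theorem 17.** *Satisfiability is EXP-complete for undirected PPL networks with local assessments. Hardness holds when the graph is planar of maximum degree three, each assessment has the form $\alpha\le P(X)\le\beta$ for a variable $X$, and the only non-local clause is $\neg A\vee\neg B$.*

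In [9], a conditional inference is defined only when the conditioning event has positive lower probability. That check is already hard for the networks of Theorem 6.

**Corollary 18.** *Given a satisfiable network whose clauses and assessments are all local, and two variables $A,B$, deciding whether $\min P(A\wedge B)>0$ is EXP-complete, even on planar graphs of maximum degree three.*

## 6. Conclusion

The decision in [9] to set aside undirected and chain graphs has a precise justification. Under the global Markov condition, a small planar network can impose an exponentially large system of quadratic equations on its models. Satisfiability stays in NP while all statements lie on cliques, but one clause across a missing edge raises it to EXP. Non-local assessments make it as hard as an arbitrary succinct polynomial system.

Our lower bounds do not cover bounded treewidth, or the weaker local and pairwise Markov conditions. Theorem 12 uses polynomially many non-local assessments, and we do not know whether one suffices.

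## Appendix A. Proofs

**Proof of Lemma 2.** Every separation extends to a partition of the variables into $U,V,W$ with no edge between $U$ and $V$, so it suffices to consider such partitions. Independence of $U$ and $V$ given $W$ says that, for each value of $W$, all $2\times2$ minors of the table $P(x_U,x_V,x_W)$ vanish. Each minor gives a swap identity, with $K=U\cap D(x,y)$. Conversely, each swap identity is such a minor, with $U=K$ and $V=D(x,y)\setminus K$. □

**Proof of Lemma 5.** Let $P$ maximize entropy among the distributions on $T$ with the clique marginals of $Q$. If $P$ is not Markov, then by symmetry some swap has $P(x)P(y)>P(x')P(y')$. The four assignments are distinct, and they lie in $T$ because $x$ and $y$ do. Move mass $\eta$ from each of $x,y$ to each of $x',y'$. This preserves all clique marginals. The right derivative of the entropy at $\eta=0$ is
$$\log\frac{P(x)P(y)}{P(x')P(y')}\in(0,\infty],$$
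a contradiction. □

**Proof of Theorem 6.** Consider first a network with $m$ local assessments and arbitrary clauses. We claim:

(∗) *The network is satisfiable if and only if some distribution satisfying $\mathcal A$ has a support of size at most $2m+1$ whose closure satisfies $\mathcal L$.*

Given a model, consider the polytope of distributions on its support that satisfy the $2m$ inequalities in $\mathcal A$. A vertex has at most $2m+1$ positive entries, and the closure of its support lies in the support of the model. The converse follows by applying Lemma 5 to the closure.

If the clauses are local, the closure satisfies them whenever the support does. So we guess the support and solve a linear program, which gives membership in NP.

For hardness, translate a Boolean circuit into a planar graph with local clauses as in the next proof, and require its output to be true. Point masses are Markov, so the network is satisfiable exactly when the circuit is. □

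**Proof of Lemma 8.** *Construction.* Draw disjoint discs, one around each cell and one on each edge. In the disc of a cell $c$, put a circuit with inputs $[c=\sigma]$. It checks that exactly one input is true and computes the indicators of the labels of $c$. For each pair of inputs it also has an AND gate fed by that pair.

Run the label indicators in parallel into the discs of their edges. The circuit of an edge has an AND gate $[cd=(\lambda,\mu)]$ for every pair of labels, one from each end, and it checks that an allowed pair occurs. All gates have two inputs, wires branch in two, and wires cross only inside discs.

Replace each crossing of bits $p,q$ by the planar gadget
$$u=p\oplus q,\qquad p'=u\oplus q,\qquad q'=u\oplus p$$
(see [17]). Replace each gate by a triangle of variables, one for each input and one for the output, with clauses expressing its truth table. Each circuit input and branching point becomes one variable. Each wire becomes an edge with clauses expressing equality. Unit clauses require the checks to succeed.

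The graph is planar with maximum degree three, and all clauses are local. The inputs determine all variables, so satisfying assignments correspond to configurations.

*Swaps.* Fix configurations $x,y$, and call a variable *changed* if its values in them differ. Assign each changed variable to a component of the cell graph $D(x,y)$, as follows. In the disc of a cell, use the component of that cell. In the disc of an edge, use the component of an end whose label differs. Such an end exists, and if both ends qualify then the edge is active, so the choice is immaterial. Adjacent changed variables receive the same component.

Conversely, we show that changed variables assigned to the same component are connected through changed variables. A gate with a changed output has a changed input. So each changed variable is connected to a changed circuit input.

Next, a changed bit $p$ entering a crossing is connected to its exit $p'$. If $q$ is unchanged, the path runs through $u$. If $q$ is changed, the path passes from $p$ to $q$ in the first triangle and follows $q$ to the gate producing $p'$. A changed wire therefore remains connected through all its crossings.

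It follows that two changed inputs of one cell are connected at their AND gate. On an active edge, a changed label indicator arrives from each end, and these are connected at their AND gate too. Hence the components of the two disagreement graphs correspond bijectively.

Exchanging corresponding components gives satisfying assignments whose inputs describe $x'$ and $y'$. These are the assignments of $x'$ and $y'$. □

**Proof of Lemma 9.** In an early configuration, a cell $(i,j)\in I$ has state $g_ig_j$, where the $g$'s are the input bits. In a late configuration the same holds in $O$, with the bits of the item, because no $S_j$ contains an output index.

In either block, let *hook $j$* consist of the cells with a coordinate equal to $j$. It is a path with at least six cells, and both labels on each of its edges equal $g_j$. Any two hooks of $O$ intersect. Any two hooks of $I$ intersect, except hooks $k+1$ and $k+2$.

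(1) If exactly one of the two configurations is late, complete the other. This preserves its item and alters only cells where the two already differ. So we may assume that both are early or both are late. Different items would then force a difference along a whole hook.

(2) Fill the blank cells one at a time, in a topological order of the arcs. Then erase the remaining live cells outside $O$, again in topological order. Each step produces a configuration, and by (1) it preserves the item.

(3) Let $x^{ab}$ have input $(r,a,b)$, with $I$ live and all other cells blank. Then $x^{00}$ and $x^{11}$ differ exactly on hooks $k+1$ and $k+2$. The edges between these hooks carry bits of $r$, so they are not active. Exchanging hook $k+2$ gives $(x^{01},x^{10})$.

(4) Let the swap exchange $K$. There are three cases.

*Both $x$ and $y$ are late.* Then so are $x'$ and $y'$. The hooks of the differing output bits lie in one component of $D(x,y)$. Hence the two items are either kept or interchanged.

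*Both are early.* Then so are $x'$ and $y'$. The same argument applies to the inputs, unless $x$ and $y$ have the same $r$ and differ in both $a$ and $b$. In that event $x'$ and $y'$ also have this $r$ and differ in both $a$ and $b$. So each of the two pairs of items is a side of rule $r$.

*Otherwise*, we may assume that $x$ has blank cells and $y$ has erased cells, so that $y$ is late. Let $U$ be the set of blank cells of $x$. It is connected, and all labels of its cells differ between $x$ and $y$. Hence $U$ lies in one component of $D(x,y)$. Replacing $K$ by its complement in $D(x,y)$ only interchanges $x'$ and $y'$, so assume $K\cap U=\emptyset$.

An edge from $K$ to $U$ is not active, so its end in $K$ shows the same label in $x$ and $y$. Therefore $K$ is also a union of components of $D(\bar x,y)$, where $\bar x$ is the completion of $x$. Exchanging $K$ in $(\bar x,y)$ gives $(x'',y')$, where $x''$ is live on $U$ and agrees with $x'$ elsewhere.

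Since $x'$ has blank cells, it has no erased ones. So $x'$ and $x''$ are both early, and they have the same input because $U\cap I=\emptyset$. The two swaps thus involve the same four items, and the second is a swap of late configurations. □

**Proof of Lemma 10.** For fixed $c,\pi,\sigma,\tau$, changing the state of $c$ is a bijection between the configurations with $(\pi,\sigma)$ and those with $(\pi,\tau)$. Assessment (3) says that $P(\pi,\sigma)=P(\pi,\tau)$.

Suppose that $P(x)=z_{\mathrm{item}(x)}$ and $z$ satisfies the rules. Then $P$ is Markov by Lemma 9(4), and it satisfies (3) by Lemma 9(1).

Conversely, let $P$ be a model. Consider a pivot from $x$ to $x'$ that changes $c$ from $\sigma$ to $\tau$ under labels $\pi$. For every $y$ with $(\pi,\tau)$, the set $\{c\}$ is a component of $D(x,y)$. Summing the swap identities over these $y$ gives
$$P(x)\,P(\pi,\tau)=P(x')\,P(\pi,\sigma).$$
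If the two equal marginals are positive, then $P(x)=P(x')$. If they vanish, then $P(x)=P(x')=0$. By Lemma 9(2), $P(x)$ depends only on the item of $x$. The rules follow from Lemma 9(3). □

**Proof of Lemma 11.** The defining complete problem of succ-$\exists\mathbb R$ is the truth of an existential sentence over the reals whose syntax tree is described by a circuit [3,20]. The tree uses $0,1,+,\cdot$, comparisons and Boolean connectives.

Introduce an unknown for the value of each node. A truth value $v$ satisfies $v(1-v)=0$, connectives are polynomials in truth values, and the root has value $1$. With a fresh unknown $u$, the truth value of $\Delta\ge0$ is defined by
$$v(\Delta-u^2)=0,\qquad(1-v)(\Delta u^2+1)=0.$$
That of $\Delta=0$ is defined by $v\Delta=0$ and $(1-v)(\Delta u-1)=0$. Strict inequalities are negations of weak ones.

Write each unknown as a difference of nonnegative unknowns, move negative terms to the other side, and name all subterms. We obtain equations $\xi_i=1$, $\xi_i+\xi_j=\xi_h$ and $\xi_i\xi_j=\xi_h$ in nonnegative unknowns. Each node contributes boundedly many, so a circuit lists them.

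We use the bound of Grigoriev and Vorobjov [13], as stated in [3, Theorem 7]: a solvable system of polynomial inequalities of degree at most $d$ in $n$ unknowns, with coefficients of bit size at most $L$, has a solution of norm below $2^{Ld^{O(n)}}$. So if our system is solvable, it has a solution bounded by $2^{2^R}$, where $R$ is polynomial in the length of the expanded system.

Add unknowns $e,\delta_0,\dots,\delta_R$, with
$$\delta_0+\delta_0=e,\qquad\delta_{j+1}e=\delta_j\delta_j\quad(0\le j<R).$$
For each $w$ among the $\xi_i$ and $\delta_j$, add a fresh unknown $w'$ with $w+w'=e$. Replace $\xi_i=1$ by $\xi_i\xi_i=\delta_R\delta_R$, and $\xi_i\xi_j=\xi_h$ by $\xi_i\xi_j=\xi_h\delta_R$. A circuit listing this system can be built in polynomial time.

If $e=0$, all unknowns vanish. If $e>0$, then $\delta_R=2^{-2^R}e$, and $\xi/\delta_R$ ranges over exactly the original solutions bounded by $2^{2^R}$. □

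**Proof of Theorem 12.** A real RAM can guess the probabilities of all truth assignments and check the clauses, assessments and swap identities in exponential time. Membership follows from [3, Lemma 2].

For hardness, take a system from Lemma 11. By adding copies of an unknown and repeating equations, assume that the unknowns are indexed by $\{0,1\}^n$ and the additive equations by $\{0,1\}^{2n}$.

The items are the pairs $(q,\nu)$, where $q\in\{0,1\}^{2n}$ and $\nu\in\{0,\dots,15\}$ occupies the last four bits. Write $z_{ij}$ for $z_{(ij,0)}$. Include the rules $z_{ij}^2=z_{ii}z_{jj}$. They say that $z_{ij}=w_iw_j$, where $w_i=\sqrt{z_{ii}}$. A rule $z_p^2=z_{p'}^2$ equates two unknowns, and we use such rules to impose the following:

- $z_{ij}=z_{hm}$ for each equation $w_iw_j=w_hw_m$;
- if additive equation $q$ is $w_i+w_j=w_h$, then $z_{(q,1)},\dots,z_{(q,9)}$ equal, in order,
$$z_{ii},\ z_{jj},\ z_{hh},\ z_{ij},\ z_{ij},\ z_{ih},\ z_{ih},\ z_{jh},\ z_{jh};$$
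- $z_{(q,\nu)}=z_{(q,0)}$ for $\nu\ge10$.

The solutions $z$ correspond bijectively to the vectors $w\ge0$ that satisfy the multiplicative equations, and $z=0$ exactly when $w=0$.

Take the array of this rule system, with assessments (3) and the further assessment
$$P(1\le\nu\le5\mid\text{final}\wedge1\le\nu\le9)=1/2.$$
It involves five variables: one says that cell $(N-\ell,N)$ is erased, and four give the bits of the last four diagonal cells. Each item has one final configuration, so by Lemma 10 the assessment says that
$$0=\sum_q\Big(\sum_{\nu=1}^{5}z_{(q,\nu)}-\sum_{\nu=6}^{9}z_{(q,\nu)}\Big)=\sum_q\big(w_{i(q)}+w_{j(q)}-w_{h(q)}\big)^2.$$
Hence models correspond bijectively to the nonzero nonnegative solutions of the whole system, up to scaling. □

**Proof of Corollary 13.** (1) In the preceding construction, give each cell a new state $\bot$ that shows the label $\bot$, allowed only opposite $\bot$. Keep the same list of assessments. There is one new configuration, and every conditioning event is false in it. Its swaps with other configurations are trivial, because all edges are active.

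The models are therefore the point mass on the new configuration and its mixtures with old models. So $P([s=\bot])$ ranges over $[0,1]$ if an old model exists, and equals $1$ otherwise.

(2) Apply the construction to just the equations for $e$, the $\delta_j$ and the $\delta_j'$ in the proof of Lemma 11, with $R=2^n$. Their nonzero solution is unique up to scaling, so the model is unique. The final configurations representing $\delta_R^2$ and $e^2$ have positive probabilities with ratio $2^{-2^{R+1}}$. □

**Proof of Lemma 14.** Let $W_c$ consist of all face cells and all array cells outside $N[c]$. Since $\Gamma$ has no triangle, the edges inside $N[c]$ form a star, which does not separate the plane. So any two faces are linked by a sequence of faces in which consecutive ones share an edge with an end outside $N[c]$. Every array cell lies on a face. Hence $W_c$ is connected in the extended array.

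If some face cell has state $c$, the allowed pairs propagate the states $c$ and $\langle c\rangle$ throughout $W_c$. The cells of $N[c]$ then see the label *free*, so the configuration is a test at $c$. This proves the first assertion.

A swap of two tests gives two tests, since no face cell has state $0$. Swaps of two normal members of $T_Z$ stay in $T_Z$, by Lemma 9(4) and stability.

Finally, swap a normal $x\in T_Z$ with a test at $c$. If one of the results is normal, it must agree with $x$ on $W_c$. It then differs from $x$ in at most $|N[c]|\le5$ cells, so it has the same item by Lemma 9(1). □

**Proof of Lemma 15.** Let $E_c$ be the test at $c$ with no ordinary cell. Let $E_{c,\sigma}$ be the test at $c$ whose only ordinary cell is $c$, in state $\sigma$.

(1) Give mass $\varepsilon$ to each $E_c$ and mass $\varepsilon^2$ to each $E_{c,\sigma}$. For each assessment (6), give mass $\varepsilon^3$ to a test whose only ordinary cells are $c$ and $d$, showing $(\lambda,\mu)$. Give mass $\varepsilon^4$ to one normal configuration with item in $Z$. The total is at most $M\varepsilon<1$, and we add the remainder to one $E_c$.

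Assessments (4) and (7), and the lower bounds in (5) and (6), hold by construction. The probabilities in (5) are at most $\varepsilon^2+M\varepsilon^3\le2\varepsilon^2$. Those in (6) are at most $\varepsilon^3+\varepsilon^4\le2\varepsilon^3$. Since $T_Z$ is closed and each assessment concerns one variable, Lemma 5 gives a model on $T_Z$.

(2) Let $T$ be the support of a model. It is closed, so it admits two operations.

*Transfer.* Let $y\in T$ be a test, and let $K\subseteq N[c]$ be a set of ordinary cells of $y$ with no ordinary neighbor outside $K$. If $E_c\in T$, then copying the states on $K$ from $y$ into $E_c$ gives a member of $T$. Indeed, on each edge leaving $K$ the outer cell shows the same label, $*$ or *free*, in both configurations.

*Grafting.* Let $x,y\in T$ be tests at $c$ in which $c$ shows the same label to an array neighbor $d$. Then copying the state of $d$ from $y$ into $x$ gives a member of $T$. Indeed, all other neighbors of $d$ lie in $W_c$, so no edge at $d$ is active.

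We now proceed in four steps.

*Step 1: each $E_c$ is in $T$.* By (5), the probability that some cell is ordinary is at most $2M\varepsilon^2<\varepsilon$. So (4) gives a member of $T$ with $F=c$ and no ordinary cell.

*Step 2: each $E_{c,\sigma}$ is in $T$.* By (6), the probability that two adjacent cells are ordinary is at most $2M\varepsilon^3<\varepsilon^2$. So (5) gives a member of $T$ with $c=\sigma$ and no adjacent ordinary cells. It is a test, and we transfer $\{c\}$.

*Step 3: each pair in (6) occurs in $T$ both in a test at $c$ and in a test at $d$.* Since $\varepsilon^3>\varepsilon^4$, the pair occurs in some test $y\in T$. As $\Gamma$ has no triangle, $y$ is a test at $c$ or at $d$, say at $c$. Let $\sigma$ be the state of $c$ in $y$. Graft $d$ from $y$ into $E_{c,\sigma}$, and then transfer $\{c,d\}$ into $E_d$.

*Step 4: pivots between normal configurations preserve membership in $T$.* Let $x\in T$ be normal, and let a pivot to $x'$ give cell $c$ the state $\sigma$. Start from $E_{c,\sigma}$. For each array neighbor $d$ of $c$, Step 3 supplies a test at $c$ with the same pair on $cd$ as $x'$; graft $d$ from it.

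We obtain a test $y\in T$ in which $c=\sigma$ and the array neighbors of $c$ show it the same labels as in $x$. Also, $c$ shows *on* to the face cells in both $x$ and $y$. Hence $\{c\}$ is a component of $D(x,y)$, and exchanging it gives $x'\in T$.

Let $Z$ be the set of items of the normal members of $T$. It is nonempty by (7). By Step 4 and Lemma 9(2), $T$ contains every normal configuration with item in $Z$. By Lemma 9(3), $Z$ is stable. □

**Proof of Lemma 16.** Every language in EXP is decided by an alternating machine in polynomial space [6]. We may assume that each non-halting instantaneous description has two successors. The *facts* are the descriptions within the space bound for the given input, together with two symbols $\top$ and *goal*. A circuit lists the following implications:

- $\top\wedge\top\to p$, for each accepting description $p$;
- $p_1\wedge p_2\to p$, for each universal $p$ with successors $p_1,p_2$;
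- $p_i\wedge p_i\to p$, for each existential $p$ and each successor $p_i$;
- $p_0\wedge p_0\to\textit{goal}$, where $p_0$ is the initial description.

The input is accepted exactly when *goal* is derivable from $\top$.

Introduce a fresh symbol $\gamma$ for each implication. Encode the facts and these symbols as distinct items, so that among them only *goal* ends in $1$. The rules are
$$z_pz_{p'}=z_{p''}z_\gamma\quad\text{for each implication }p\wedge p'\to p''\text{ with symbol }\gamma,$$
$$z_pz_p=z_pz_\top\quad\text{for every item }p.$$

Let $Z_0$ consist of the derivable facts, including $\top$, and the symbols of the implications whose premises are derivable. For a rule of the first kind, $\gamma\in Z_0$ exactly when $p,p'\in Z_0$, and in that case $p''\in Z_0$. The condition for rules of the second kind holds because $\top\in Z_0$. So $Z_0$ is stable.

Any nonempty stable set contains $\top$, by the rules of the second kind. It then contains $Z_0$, by induction on derivations. Finally, the only item ending in $1$ that can belong to $Z_0$ is *goal*. □

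**Proof of Theorem 17.** For membership, use (∗) from the proof of Theorem 6. With $n$ variables there are at most $2^{n(2m+1)}$ candidate supports. For each one we solve a linear program and compute the closure, the latter in time $2^{O(n)}$.

For hardness, take the rule system of Lemma 16 and its extended array, with assessments (4)–(7) and the clause $\neg A\vee\neg B$. By Lemma 8 this network has the required form.

If no item of $Z_0$ ends in $1$, then every member of $T_{Z_0}$ satisfies the clause, and Lemma 15(1) gives a model. Suppose instead that some $p\in Z_0$ ends in $1$. By Lemma 15(2) and the minimality of $Z_0$, every model of the network without the clause gives positive probability to the normal final configuration of $p$. That configuration satisfies $A\wedge B$, so the network with the clause is unsatisfiable.

This reduces the complement of the language to satisfiability, and EXP is closed under complement. □

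**Proof of Corollary 18.** The set of models is compact. So the minimum is zero exactly when the network remains satisfiable after adding $\neg A\vee\neg B$, which can be decided in EXP by Theorem 17. For hardness, remove that clause from the networks in the preceding proof. What remains is local, and it is satisfiable by Lemma 15(1). □
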